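# On optimal convergence rates of game theoretic reinforcement learning with bounded recall and unbounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the players of a finite game can learn a pure Nash equilibrium when each keeps only a finite internal state and its last few utility values, and these values are corrupted by unbounded noise. We propose an algorithm which keeps two values and whose number of internal states does not depend on the desired accuracy. It applies to weakly acyclic games and to interdependent games with a pure equilibrium. Under Gaussian noise, its error after $T$ iterations is at most $T^{-c/\sqrt{\log\log T}}$. We prove that, up to the constant $c$, no time-homogeneous algorithm with bounded recall and a bounded number of states does better, even if it is centralized and tuned to the horizon. Under Laplace, logistic or Cauchy noise the optimal error is $T^{-\Theta(1/\log\log T)}$, while for algorithms which see only the latest value it is bounded away from zero. For a polynomial rate, $\Theta(\log\log\log T)$ bits of internal state are necessary and sufficient.

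*Key words:* Distributed control; Learning in games; Bounded recall; Measurement noise

## 1 Introduction

A common way to control a large network is to give its components utility functions whose Nash equilibria are the desired configurations, and to let them find an equilibrium by repeated play. Often a component observes nothing but its own actions and utility values. Algorithms for this setting are called payoff-based or reinforcement learning algorithms. Many of them combine a short memory with rare exploration and are analyzed through stochastic stability (Young, 1993). They find pure equilibria in weakly acyclic games (Marden et al., 2009), coverage games (Zhu and Martínez, 2013) and interdependent games (Young, 2009).

Hu et al. (2016) asked how fast such algorithms converge and whether they withstand measurement noise. In their RL algorithm each player compares its last two received values. They give a polynomial bound on the distance to a limiting distribution. However, they relate this limit to equilibria only when the noise is bounded by half of the loss caused by a deviation.

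Other work on noise either makes a similar restriction or uses more memory. Ramesh et al. (2016) and Maddux et al. (2024) assume small bounded disturbances. Marden et al. (2009) and Taupin et al. (2025) average over long phases, and Bravo and Mertikopoulos (2017) accumulate real-valued scores. These results do not decide whether a memory of fixed size can cope with Gaussian noise, or at what rate.

The theory of finite-memory statistics suggests a negative answer. Hellman and Cover (1970) showed that a time-homogeneous automaton of fixed size cannot distinguish two laws with a bounded likelihood ratio with vanishing error. Cover et al. (1976) studied the finite-sample problem for two states and Gaussian samples, and Cover (1969) circumvented the obstacle with an external clock. See Berg et al. (2024) for a survey. This theory does not cover rules such as the RL algorithm, which retain a real-valued measurement and use it twice. We show that the second use changes the answer.

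*Contribution:* We find the optimal convergence rate of time-homogeneous algorithms with a bounded number of internal states and access to the last $r$ received values. The smallest achievable expected fraction of non-equilibrium iterations among the first $T$ is as follows.

| Noise | $r=1$ | every fixed $r\ge2$ |
|---|---|---|
| Laplace, logistic, Cauchy | bounded away from $0$ | $T^{-\Theta(1/\log\log T)}$ |
| Gaussian | at least $\exp(-O(\sqrt{\log T}))$ | $T^{-\Theta(1/\sqrt{\log\log T})}$ |

The column for $r=1$ is in the spirit of the classical results. The column for $r\ge2$ is the main result, and to our knowledge both of its directions are new.

The upper bound is attained by a distributed algorithm which reads a counter off the low-order digits of the noise. It does not need the number of players, and it has a version with diminishing exploration rates. The lower bound rests on a sensitivity estimate for Markov chains on general state spaces, which takes the place of the finite-state bounds of Hellman and Cover (1970) and O'Cinneide (1993). It also limits how fast algorithms with slowly varying parameters can recover from an arbitrary state. The proofs are self-contained.

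## 2 Problem formulation and learning algorithm

### 2.1 Game formulation

**Players.** A game $\Gamma$ has players $\mathcal V\triangleq\{1,\dots,N\}$ with finite action sets $\mathcal A_i$. The set of action profiles is $\mathcal S\triangleq\prod_i\mathcal A_i$, and $s(t)=(a^1(t),\dots,a^N(t))$ is the profile at iteration $t$.

**Utility.** Player $i$ has a utility function $u_i:\mathcal S\to[0,1]$ and receives $\tilde u_i(t)\triangleq u_i(s(t))+w_i(t)$, where $w_i(t)$ is noise. Let $\tilde u(t)\in\mathbb R^N$ be the vector of received values, and let $\mathcal N(\Gamma)$ be the set of pure Nash equilibria.

**Informational constraint.** An *algorithm with recall $r$ and $M$ internal states* has an internal state $x(t)$ in a set $\mathcal X$ of size $M$. The profile $s(t)$ is a fixed function of $x(t)$, and
$$x(t+1)\sim K_t\big(x(t),\tilde u(t),\dots,\tilde u(t-r+1);\,\cdot\,\big)$$
for measurable probability kernels $K_t$. Its *state* is
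$$z(t)\triangleq(x(t),\tilde u(t-1),\dots,\tilde u(t-r+1)).$$

The algorithm is *distributed* if $x=(x_1,\dots,x_N)$, the action of player $i$ depends only on $x_i$, and $x_i$ is updated using only $x_i$, the last $r$ values received by $i$, and private randomness. It is *time-homogeneous* if $K_t$ does not depend on $t$. More generally, it is *$\lambda$-steady* on an interval $I$ if $K_t\le\lambda K_{t'}$ pointwise for all $t,t'\in I$.

For example, the RL algorithm of Hu et al. (2016) is distributed and has recall two, with $x(t)=(s(t-1),s(t))$. If its exploration rates are proportional to a negative power of $t$, then for large $T$ it is $\lambda$-steady on $[T,2T)$, with $\lambda$ independent of $T$.

### 2.2 Problem statement

The error at iteration $t$ is $D_\Gamma(t)\triangleq\Pr\{s(t)\notin\mathcal N(\Gamma)\}$. We ask how small it can be made within a given time when $r$ and $M$ are fixed. The kernels may depend in any way on the horizon or on the desired accuracy. Thus we optimize over the exploitation rule as well as over the exploration rates.

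### 2.3 Learning algorithm

We call our algorithm noise-clocked reinforcement learning (NC-RL). Its parameters are integers $k\ge3$ and $m\ge1$, a step $h$ with $1/h\in\mathbb N$, and a margin $\theta\ge0$. The values of $h$ and $\theta$ are fixed in Section 3.1. Put $\tau\triangleq k^{4k}$. Each player runs a filter, which estimates its current utility, and occasionally carries out a trial.

**Filter.** The *label* of a value $y\in\mathbb R$ is
$$\ell(y)\triangleq1+\big(\lfloor k^4y\rfloor\bmod k\big)\in\{1,\dots,k\}.$$
For each threshold $\gamma\in\{h/2,3h/2,\dots,1-h/2\}$, the *sign* $\sigma_\gamma(y)$ is $+1$ if $y>\gamma+\theta$, is $-1$ if $y<\gamma-\theta$, and is $0$ otherwise. For each $\gamma$ the player stores a flag $\rho_\gamma\in\{-1,0,1\}$ and a score $n_\gamma\in\{-m,\dots,m\}$. With $y=\tilde u_i(t)$ and $y^-=\tilde u_i(t-1)$, it sets
$$\rho_\gamma\leftarrow\begin{cases}\sigma_\gamma(y)&\text{if }\ell(y)=1,\\ \sigma_\gamma(y)&\text{if }\ell(y)=\ell(y^-)+1\text{ and }\sigma_\gamma(y)=\rho_\gamma,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$
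If $\ell(y)=k$, it then adds $\rho_\gamma$ to $n_\gamma$ and truncates the result to $[-m,m]$. The *reading* of the filter is $v\triangleq h\cdot|\{\gamma:n_\gamma>0\}|$.

The filter looks for $k$ consecutive values of one sign, although it has too few states to count to $k$. It waits until the labels happen to do the counting. A nonzero flag certifies that the label of the retained value equals the length of the current run.

**Trials.** Player $i$ also stores a baseline action $\bar a^i$, a benchmark $\bar v_i\in\{0,h,\dots,1\}$, and a mood, which is content or discontent. During a trial it stores a trial action $b^i$ and an earlier reading $v_i^0$. Below, $\mathrm{sample}$ denotes a uniform draw.

> **Algorithm 1 (NC-RL): iteration $t$ of player $i$**
>
> 1. Play $b^i$ if a trial is in progress, and $\bar a^i$ otherwise.
> 2. Receive $\tilde u_i(t)$, update the filter, and compute the reading $v$.
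> 3. If no trial is in progress, then with probability $\epsilon\triangleq\tau^{-3}$ start one: $v_i^0\leftarrow v$ and $b^i\leftarrow\mathrm{sample}(\mathcal A_i)$.
> 4. If a trial was already in progress, then with probability $\tau^{-2}$ end it as follows.
>    - If $i$ is discontent, or $|v_i^0-\bar v_i|>2h$, or $v-v_i^0>2h$, then $\bar a^i\leftarrow b^i$, $\bar v_i\leftarrow v$, and the mood is set by a fair coin.
>    - Otherwise $\bar v_i\leftarrow v_i^0$.

The algorithm is distributed and has recall two. Player $i$ uses $O(\log|\mathcal A_i|+h^{-1}\log(2m))$ bits of internal state, whatever the value of $k$.

**Remark 1.** Run tests with finite memory go back to Cover (1969), where a clock does the counting. The idea that re-readable randomness can replace work space appears in complexity theory (Karpinski and Verbeek, 1985). Moods and benchmarks come from Young (2009) and Marden et al. (2014), and a tolerance around the benchmark is used by Ramesh et al. (2016). ∎

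## 3 Analysis

### 3.1 Notations and assumptions

**Assumption 1.** The variables $w_i(t)$ are independent and have a common symmetric density $f=e^{-\varphi}$, where $\varphi:\mathbb R\to\mathbb R$ is locally Lipschitz. There are $\alpha\ge1$ and $L\ge1$ such that $|\varphi'(y)|\le L(1+|y|)^{\alpha-1}$ almost everywhere. If $\alpha>1$, then also $\varphi'(y)\ge y^{\alpha-1}/L$ for almost all $y\ge L$.

Gaussian noise has $\alpha=2$. Laplace, logistic, Cauchy and Student noise have $\alpha=1$. Let $w$ have density $f$. When $\alpha>1$, integrating the bounds on $\varphi'$ gives a constant $C$ such that
$$e^{-Cy^\alpha}\le\Pr\{w>y\}\le e^{-y^\alpha/C}\quad\text{for large }y.\tag{2}$$
In all cases $\int|f'|=E|\varphi'(w)|<\infty$ and $E\varphi'(w)=0$.

A game is *weakly acyclic* if from every profile some sequence of unilateral strict improvements reaches an equilibrium. It is *interdependent* (Young, 2009) if, at every profile, every nonempty proper subset of players can change the utility of some other player by changing its own actions.

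**Assumption 2.** The game is weakly acyclic, or it is interdependent and $\mathcal N(\Gamma)\ne\emptyset$. For each $i$, distinct values of $u_i$ differ by at least a known number $\Delta\in(0,1]$.

Ties are allowed. In Algorithm 1 we take $h\triangleq1/\lceil5/\Delta\rceil$, so that $4h<\Delta$. We take $\theta=0$ if $\alpha=1$, and define $\theta$ by $\Pr\{w>\theta\}=1/k$ if $\alpha>1$. Finally, let
$$\psi(T)\triangleq\frac{\log T}{(\log\log T)^{1/\alpha}},\qquad\psi_1(T)\triangleq(\log T)^{1-1/\alpha}.$$

### 3.2 Main analytical results

The first theorem gives the convergence rate of the NC-RL algorithm, and the second gives a matching lower bound. Both are proved in Section 5.

**Theorem 1.** *Under Assumptions 1 and 2 there are $c,c'>0$, depending only on $f$ and $\Delta$, and $k_0$, depending also on the action sets, such that the NC-RL algorithm has the following properties from every initial state.*

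*(P1) If $k\ge k_0$ and $1\le m\le(\log k)^{1/\alpha}$ are fixed, then*
$$D_\Gamma(t)\le\exp\big(-c\,mk(\log k)^{1-1/\alpha}\big)\quad\text{for all }t\ge k^{13k}.$$

*(P2) Let $m=1$, and at iteration $t$ let $k$ be the largest integer with $k^{13k}\le\max\{t,3^{39}\}$. Then $D_\Gamma(t)\le\exp(-c'\psi(t))$ for all large $t$.*

**Theorem 2.** *Let Assumption 1 hold, and fix the players, their action sets, $r\ge1$ and $\lambda\ge1$. There are constants $C$ and $T_0$ with the following property. Let $\Gamma,\Gamma'$ be games with $\mathcal N(\Gamma)\cap\mathcal N(\Gamma')=\emptyset$. Consider any algorithm with recall $r$ and $M$ internal states which is $\lambda$-steady on an interval $I$ of $T\ge T_0$ iterations. If it begins $I$ in the same state in both games, then*
$$\max\Big\{\frac1T\sum_{t\in I}D_\Gamma(t),\ \frac1T\sum_{t\in I}D_{\Gamma'}(t)\Big\}\ge\exp\big(-CM\psi(T)\big).\tag{3}$$
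*If $r=1$, the same holds with $\psi_1$ in place of $\psi$.*

The algorithm in Theorem 2 may be centralized, and it may be designed with knowledge of $f$, $T$ and the two games. The proof uses only that the two target sets are disjoint. It therefore applies equally to learning potential maximizers or welfare maximizers.

## 4 Discussion

In this section we fix $f$, $\Delta$, a recall $r\ge2$, and action sets with $|\mathcal S|\ge2$. An algorithm *reaches accuracy $\delta$ in time $T$* if $D_\Gamma(t)\le\delta$ for all $t\ge T$ and all games satisfying Assumption 2.

### 4.1 Explicit convergence rate

**Corollary 1.** *Fix $M$ at least as large as the number of internal states of NC-RL with $m=1$. Consider time-homogeneous algorithms with recall $r$ and at most $M$ internal states. Their optimal worst-case average error over the first $T$ iterations is $\exp(-\Theta(\psi(T)))$. The least time in which one of them reaches accuracy $\delta$ is*
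$$(1/\delta)^{\Theta\left((\log\log(1/\delta))^{1/\alpha}\right)}.$$
*Both statements hold whether or not the algorithms are required to be distributed.*

Thus the second retained value changes the order of the rate. Further retained values, further internal states and communication change only the constant.

**Remark 2.** The margin $\theta$ is the only place where the players use $f$. With $\theta=0$, the proof for $\alpha=1$ needs only that $f$ is symmetric, positive and of bounded variation. Players who do not know $f$ therefore still obtain $D_\Gamma(t)\le\exp(-c'\log t/\log\log t)$ for every noise in Assumption 1. ∎

### 4.2 Optimal exploration rates

Hu et al. (2016) ask which exploration rates are best, and they minimize their bound over $\mathbf p$-series. Under Assumption 1, Theorem 2 applies to every $\mathbf p$-series combined with any exploitation rule of bounded recall and finitely many states. No such algorithm can guarantee, from every state at iteration $T$, an average error of $O(T^{-a})$ on $[T,2T)$ with $a>0$. The schedule in (P2) has $\epsilon(t)=t^{-12/13+o(1)}$ for every $N$. It matches the best horizon-tuned time-homogeneous algorithm, up to the constant in the exponent.

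Theorem 2 does not bound a time-varying algorithm which is judged only along its trajectory from iteration $0$. Some restriction on the use of time is unavoidable, since with a free clock finite automata already distinguish two hypotheses with vanishing error (Cover, 1969).

### 4.3 Memory and communication

**Corollary 2.** *There is $a>0$ such that, for small $\delta$, a time-homogeneous NC-RL algorithm with $O(\log\log\log(1/\delta))$ bits of internal state reaches accuracy $\delta$ in time $\delta^{-a}$. Conversely, for any fixed $a>0$, a time-homogeneous algorithm with recall $r$ which does so needs $\Omega(\log\log\log(1/\delta))$ bits of internal state.*

The NC-RL algorithm uses no communication. It reads $O(\log k)$ digits of the retained value, which it cannot overwrite. If past values are stored with a fixed number of bits, they form part of the internal state, and the case $r=1$ of Theorem 2 applies. All the results are asymptotic, and we have not tried to make $k_0$ small.

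## 5 Proofs

Sections 5.1–5.3 prove Theorem 1. There $k$ is large, $1\le m\le(\log k)^{1/\alpha}$, and $\chi\triangleq(\log k)^{1-1/\alpha}$. Note that $m\chi\le\log k$. Sections 5.4 and 5.5 prove Theorem 2.

### 5.1 Analysis of the filter

**Lemma 1.** *There is $c_1>0$, depending only on $f$ and $\Delta$, such that the following holds for large $k$. Suppose that a player's true utility equals $u$ during $\tau$ consecutive iterations. Whatever its earlier state, its reading after these iterations satisfies $|v-u|\le h$ with probability at least $1-e^{-c_1mk\chi}$.*

**Proof.** It suffices that $n_\gamma>0$ for all $\gamma\le u-h/2$ and $n_\gamma<0$ for all $\gamma\ge u+h/2$. Indeed, if $jh\le u\le(j+1)h$, these inequalities force $v\in\{jh,(j+1)h\}$. By symmetry we consider one threshold $\gamma\le u-h/2$.

Let $p_\pm\triangleq\Pr\{\sigma_\gamma(u+w)=\pm1\}$. For some $c_2>0$ depending only on $f$ and $h$,
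$$p_+\ge1/k,\qquad p_-/p_+\le e^{-2c_2\chi}.\tag{4}$$
For $\alpha=1$ this holds because $p_+\ge1/2$ and $p_-\le\Pr\{w>h/2\}<1/2$. For $\alpha>1$ we have $p_+\ge\Pr\{w>\theta\}=1/k$, and the lower bound on $\varphi'$ gives
$$p_-\le\Pr\{w>\theta+h/2\}\le k^{-1}e^{-h\theta^{\alpha-1}/(2L)}.$$
By (2), $\theta^{\alpha-1}$ is at least a constant multiple of $\chi$. This proves (4).

Next we show that the labels are nearly uniform given the sign. The product of $f(\cdot-u)$ with the indicator of a half-line has total variation at most $C_f\triangleq2\int|f'|$. A translation by at most $k^{-3}$ therefore changes it by at most $C_fk^{-3}$ in $L^1$. The sets $\{\ell=j\}$ are translates of one another by less than $k^{-3}$. Averaging over the labels gives
$$\big|\Pr\{\ell(u+w)=j,\ \sigma_\gamma(u+w)=\pm1\}-p_\pm/k\big|\le C_fk^{-3}.$$

Call $k$ consecutive values a *$\pm$run* if their labels are $1,\dots,k$ in this order and all their signs are $\pm1$. Let $\pi_\pm$ be the probability of a $\pm$run at a given position. Since $1\le\chi=o(\log k)$, for large $k$ we have
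$$\pi_+\ge(2k^2)^{-k},\qquad\frac{\pi_-}{\pi_+}\le\Big(\frac{e^{-2c_2\chi}+C_f/k}{1-C_f/k}\Big)^k\le e^{-c_2k\chi}.\tag{5}$$
Tracing (1) backwards shows that, after the first $k$ iterations, $\pm1$ is added to $n_\gamma$ exactly when a $\pm$run ends.

Consider the last $W_0\triangleq3mk\lceil k^2/\pi_+\rceil$ iterations. By (5), $W_0\le6k^4/\pi_+\le\tau-k$. Split them into $3m$ equal parts. Each part contains $\lceil k^2/\pi_+\rceil$ disjoint blocks of length $k$, so it lacks a $+$run with probability at most $e^{-k^2}$. Distinct runs cannot overlap, because a label determines the position within a run. Hence $m$ or more $-$runs end in these $W_0$ iterations with probability at most $(W_0\pi_-)^m$.

Outside these events, the score receives at least $3m$ increments and at most $m-1$ decrements. It must reach $m$, since otherwise no increment is truncated and it ends at or above $-m+3m-(m-1)>m$. It therefore ends at or above $1$. Summing over the thresholds, the failure probability is at most
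$$h^{-1}\big(3me^{-k^2}+(6k^4e^{-c_2k\chi})^m\big)\le e^{-c_2mk\chi/2}$$
for large $k$. ∎

### 5.2 Analysis of the trials

Let $\bar s\triangleq(\bar a^1,\dots,\bar a^N)$ be the baseline profile. A state is *settled* if no trial is in progress, all players are content, $\bar s\in\mathcal N(\Gamma)$, and $|\bar v_i-u_i(\bar s)|\le h$ for all $i$. This imposes no condition on the filters.

The *type* of a trial consists of its player, its trial action and its mood coin. We draw the coin even if it is not used. A trial is *clean* if it overlaps no other trial and both of its readings are within $h$ of the corresponding true utilities. Since $4h<\Delta$, two such accurate readings differ by more than $2h$ exactly when the true utilities differ, and the difference then has the correct sign.

**Lemma 2.** *A clean trial leads from a settled state to a settled state. Moreover, for each baseline profile there is a list of at most $n_0\triangleq N^2+3N$ types such that consecutive clean trials of these types produce a settled state, whatever the initial moods and benchmarks.*

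**Proof.** In a settled state none of the three conditions in line 4 holds. The trial only replaces one accurate benchmark by another.

For the second statement, let $s^0$ be the baseline profile. Begin with a *reset round*, in which each player in turn tries its baseline action with the coin "content". Afterwards the baseline is still $s^0$, all players are content, and all benchmarks are accurate. If $s^0\in\mathcal N(\Gamma)$, we are done.

Otherwise we build up a set $J$ of discontent players, starting from $J=\emptyset$. Players outside $J$ will have had no trial since the reset round. Let $\mathcal S_J$ be the set of profiles which agree with $s^0$ outside $J$. By $|J|$ trials with the coin "discontent", the baseline can be moved to any element of $\mathcal S_J$.

Suppose that there are $j\notin J$ and $s\in\mathcal S_J$ such that $u_j(s)\ne u_j(s^0)$ or $j$ has a strict improvement at $s$. Move the baseline to $s$. Then let $j$ carry out a trial with the coin "discontent", using an improving action if there is one. The second or third condition in line 4 holds, so $j$ becomes discontent and is added to $J$.

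When no such pair remains, $J$ is nonempty because $s^0\notin\mathcal N(\Gamma)$. The set $\mathcal S_J$ is closed under strict improvements, so it contains an equilibrium if the game is weakly acyclic. The utilities of players outside $J$ are constant on $\mathcal S_J$, so $J=\mathcal V$ if the game is interdependent. In either case we move the baseline to an equilibrium and perform another reset round. The number of trials is at most $3N+\sum_{j=1}^Nj\le n_0$. ∎

**Lemma 3.** *Let $W\triangleq k^2\tau^3$, $c\triangleq\min\{c_1/2,1\}$ and $\delta_k\triangleq e^{-cmk\chi}$. For large $k$ and every iteration $t_0$, the following hold.*

*(a) From any state at $t_0$, the state at $t=t_0+W$ is settled with probability at least $1-\delta_k$.*

*(b) From any settled state at $t_0$, and for each $t\in[t_0,t_0+W]$, the state at $t$ is settled with probability at least $1-\delta_k$.*

**Proof.** At every iteration let each player toss a start coin and a stop coin, with success probabilities $\tau^{-3}$ and $\tau^{-2}$. The coin which does not apply is ignored. Let $t_1\le\dots\le t_n$ be the times in $[t_0,t)$ at which start coins succeed, listed with multiplicity. Put $R\triangleq k^2\tau^2$. Call the timing *regular* if:

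1. $n\le2Nk^2$, and in case (a) also $n\ge k^2/2$;
2. $t_j-t_{j-1}>2R$ for $1\le j\le n$, and $t-t_n>2R$ if $n\ge1$;
3. for $0\le j\le n$, the first success after $t_j$ of each player's stop coin lies in $(t_j+\tau,t_j+R]$.

The variable $n$ is binomial with mean at most $Nk^2$, with equality in case (a). By Chernoff's bounds, condition 1 fails with probability at most $2e^{-k^2/8}$. By union bounds, condition 2 fails with probability $O(N^2WR\tau^{-6}+NR\tau^{-3})=O(k^4/\tau)$, and condition 3 fails with probability at most $(Nk^2+1)N(\tau^{-1}+e^{-k^2})$. So for large $k$ the timing is irregular with probability at most $k^{-3k}$.

Condition on the times $t_j$ and on all stop coins, and suppose that the timing is regular. Trials in progress at $t_0$ end by $t_0+R$. Each $t_j$ with $j\ge1$ starts a trial, these trials do not overlap, and they all end before $t$. Each of their $2n$ readings is taken after at least $\tau$ iterations with a constant profile. The noise is independent of the conditioning. By Lemma 1, applied to all players at these times, all $n$ trials are clean except with probability at most $4N^2k^2e^{-c_1mk\chi}$. Together with Lemma 2, this proves (b).

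Under the same conditioning, the players who own the trials are independent and uniform on $\mathcal V$. Given all earlier trials and their outcomes, each type therefore has probability at least $p\triangleq1/(2N\max_i|\mathcal A_i|)$. In case (a), divide the trials into consecutive groups of $n_0$. Each group begins with the list of Lemma 2 for the current baseline with conditional probability at least $p^{n_0}$. The probability that no group does so is at most
$$(1-p^{n_0})^{\lfloor k^2/(2n_0)\rfloor}\le k^{-3k}$$
for large $k$. If some group does and all trials are clean, the final state is settled. Finally, $2k^{-3k}+4N^2k^2e^{-c_1mk\chi}\le\delta_k$ for large $k$, because $m\chi\le\log k$. ∎

### 5.3 Proof of Theorem 1

In a settled state an equilibrium is played. Since $W\le k^{13k}$, (P1) follows from Lemma 3(a) with $t_0=t-W$.

For (P2), write $T_k\triangleq k^{13k}$ and $W_k\triangleq k^{12k+2}$, and let $T_k\le t<T_{k+1}$ with $k$ large. If $t\ge T_k+W_k$, Lemma 3(a) gives $D_\Gamma(t)\le\delta_k$. Otherwise, apply Lemma 3(a) with parameter $k-1$ to the last $W_{k-1}\le T_k-T_{k-1}$ iterations before $T_k$, and then Lemma 3(b) with parameter $k$. This gives $D_\Gamma(t)\le\delta_{k-1}+\delta_k$. Since $\log t\sim13k\log k$ and $\log\log t\sim\log k$, we have $k\chi\sim\psi(t)/13$, and (P2) follows. ∎

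### 5.4 Sensitivity of dominated Markov chains

Let $\mathcal Z$ be a standard Borel space. Let $(Z_n)$ be a time-homogeneous Markov chain which starts at an extra point $Z_0=o$ and afterwards stays in $\mathcal Z$. For an integer $M$, its kernel $P$ is *$M$-dominated* if there is a measure $\nu$ with $\nu(\mathcal Z)\le M$ and $P(z,\cdot)\le\nu$ for all $z$.

Real random variables $\xi_1,\xi_2,\dots$ are *marks* if the law of $(Z_{n+1},\xi_{n+1})$ given the past is a fixed function of $Z_n$, and $E[\xi_{n+1}\mid Z_n]=0$. For $q\in(0,1)$, let $\kappa$ be independent of the chain and the marks, with $\Pr\{\kappa=n\}=q(1-q)^n$ for $n\ge0$. Define
$$\mu_P(B)\triangleq\Pr\{Z_\kappa\in B\},\qquad Y\triangleq\xi_1+\dots+\xi_\kappa.$$
We write $E[X;A]$ for $E[X\mathbf 1_A]$. In Section 5.5, $E[Y;Z_\kappa\in B]$ will be the derivative of $\mu_P(B)$ along a path of games.

The next lemma is the core of the lower bound. Like Hellman and Cover (1970), we order the states by the evidence which they carry and balance the flows across each level. There are now infinitely many states, so the number of levels is unbounded. However, the levels are disjoint sets of bounded total $\nu$-measure, and we show that this makes $n$ consecutive levels cost a factor $n^{-n}$.

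**Lemma 4.** *Let $P$ be $M$-dominated, and let the marks satisfy $|\xi_{n+1}|\le1/8$ and $E[|\xi_{n+1}|\mid Z_n]\le\eta$. For every integer $n\ge2$ and every measurable $B$,*
$$|E[Y;Z_\kappa\in B]|\le32Mn\,\mu_P(B)+\frac{128M}{q}\min\{1/n,6\eta\}^n.\tag{6}$$
*If $\mathcal Z$ has at most $M$ points, the left side is at most $32M\mu_P(B)$.*

**Proof.** Put $Z\triangleq Z_\kappa$. Using an independent coin, set $(Z',\xi,Y')=(o,0,0)$ with probability $q$, and $(Z',\xi,Y')=(Z_{\kappa+1},\xi_{\kappa+1},Y+\xi_{\kappa+1})$ otherwise. Then $(Z',Y')$ has the same law as $(Z,Y)$. Given $Z$, the pair $(Z',\xi)$ is independent of $Y$, and $E[\xi\mid Z]=0$.

Let $g(z)\triangleq E[Y\mid Z=z]$, $G\triangleq g(Z)$ and $G'\triangleq g(Z')$. Note that $g(o)=0$. For an integer $j\ge0$, let $\mathcal C_j$ be the event that exactly one of $G,G'$ exceeds $j$. Since $G$ and $G'$ have the same law, we may define
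$$F_j\triangleq\Pr\{G\le j<G'\}=\Pr\{G'\le j<G\},\qquad H_j\triangleq\Pr\{\mathcal C_j,\ |G-j|\ge1\}.$$
For $j\ge1$, let $\mathcal L_j\triangleq\{z:j-1<g(z)\le j\}$, $\mu_j\triangleq\mu_P(\mathcal L_j)$ and $\nu_j\triangleq\nu(\mathcal L_j)$. Then $\Pr\{Z'\in\mathcal L_j\mid Z\}\le\nu_j$ and $\sum_j\nu_j\le M$.

**Claim 1. $H_j\le F_j/4$ for $j\ge0$, and $H_j\le\frac87\eta(\mu_j+\mu_{j+1})$ for $j\ge1$.**

The event $G'>j$ excludes $Z'=o$, so $Y'=Y+\xi$ on it. Therefore
$$E[G+\xi-j;\,G'>j]=E[Y'-j;\,G'>j]=E[G'-j;\,G'>j].$$
The last term equals $E[G-j;\,G>j]=E[G+\xi-j;\,G>j]$. Hence
$$E\big[(G+\xi-j)(\mathbf 1_{\{G'>j\}}-\mathbf 1_{\{G>j\}})\big]=0.$$
Since $(G-j)(\mathbf 1_{\{G'>j\}}-\mathbf 1_{\{G>j\}})=-|G-j|\mathbf 1_{\mathcal C_j}$, we obtain
$$E[|G-j|;\mathcal C_j]\le E[|\xi|;\mathcal C_j].\tag{7}$$
The left side is at least $H_j$ and the right side is at most $2F_j/8$, which gives the first bound. On the event $|G-j|\ge1$ we have $|G-j|-|\xi|\ge7/8$. So (7) also gives
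$$\tfrac78H_j\le E[|\xi|;\,|G-j|<1]\le\eta(\mu_j+\mu_{j+1}).$$
This proves Claim 1.

Now fix any $n\ge1$, and split $\{1,\dots,32Mn\}$ into $8M$ blocks of $4n$ consecutive integers. One block $\mathcal J=\{j_0-2n+1,\dots,j_0+2n\}$ satisfies $\sum_{j\in\mathcal J}\nu_j\le1/8$. On the event $\{G>32Mn,\ Z'=o\}$, the levels $j_0$ and $j_0+1$ are crossed downwards from a distance of at least one. Hence
$$q\Pr\{G>32Mn\}\le\min\{F_{j_0},F_{j_0+1},H_{j_0}\}.\tag{8}$$

**Claim 2. $\min\{F_{j_0},F_{j_0+1}\}\le n^{-n}$.**

A step which leaves $\mathcal L_j$ crosses $j-1$ downwards or $j$ upwards. Thus $(1-\nu_j)\mu_j\le F_{j-1}+F_j$, and so $\mu_j\le2(F_{j-1}+F_j)$ for $j\in\mathcal J$.

Let $j,j+1\in\mathcal J$. An upward crossing of $j$ has $G\le j-1$, or has $G'>j+1$, or goes from $\mathcal L_j$ to $\mathcal L_{j+1}$. The first kind is counted in $H_j$ and the second in $H_{j+1}$. Likewise, a downward crossing of $j$ has $G>j+1$, or has $G'\le j-1$, or goes from $\mathcal L_{j+1}$ to $\mathcal L_j$. Therefore
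$$F_j\le H_j+H_{j+1}+\nu_{j+1}\mu_j,\qquad F_j\le H_j+H_{j-1}+\nu_j\mu_{j+1}.$$
Insert Claim 1 and the bounds on $\mu_j,\mu_{j+1}$, and use $\nu_j,\nu_{j+1}\le1/8$ to absorb the terms in $F_j$. The result is
$$F_j\le\tfrac12F_{j+1}+4\nu_{j+1}F_{j-1},\qquad F_j\le\tfrac12F_{j-1}+4\nu_jF_{j+1}.\tag{9}$$

By the second inequality, $F_{j-1}\le F_j$ implies $F_j\le8\nu_jF_{j+1}\le F_{j+1}$. If $F_{j_0}\le F_{j_0+1}$, we apply this for $j=j_0+1,\dots,j_0+n$ and get $F_{j_0+1}\le\prod_{j=j_0+1}^{j_0+n}8\nu_j$.

By the first inequality, $F_{j+1}\le F_j$ implies $F_j\le8\nu_{j+1}F_{j-1}\le F_{j-1}$. If $F_{j_0+1}\le F_{j_0}$, we apply this for $j=j_0,\dots,j_0-n+1$ and get $F_{j_0}\le\prod_{j=j_0-n+2}^{j_0+1}8\nu_j$.

In each case the $n$ factors sum to at most one, so their product is at most $n^{-n}$. This proves Claim 2.

**Claim 3. $H_{j_0}\le(6\eta)^n$.**

Suppose that $j-1,j,j+1\in\mathcal J$. A step from $\mathcal L_j$ avoids $\mathcal L_{j-1}\cup\mathcal L_j\cup\mathcal L_{j+1}$ with probability at least $7/8$. It is then counted in $H_{j+1}$ or in $H_{j-2}$. So $\mu_j\le\frac87(H_{j+1}+H_{j-2})$. Since $4(8/7)^2<6$, Claim 1 yields
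$$H_j\le6\eta\max_{|i-j|\le2}H_i\qquad\text{whenever }|j-j_0|\le2n-2.$$
Applying this $n$ times, starting from $j_0$, proves Claim 3.

Combine (8) with Claims 2 and 3, and repeat the argument for the marks $-\xi_n$. For every $n\ge1$ we get
$$\Pr\{|G|>32Mn\}\le\frac2q\min\{1/n,6\eta\}^n.$$
For $n\ge2$, put $\zeta\triangleq\min\{1/n,6\eta\}\le1/2$. Then
$$E(|G|-32Mn)_+\le32M\sum_{n'\ge n}\frac2q\zeta^{n'}\le\frac{128M}q\zeta^n.$$
Since $E[Y;Z\in B]=E[G;Z\in B]$, inequality (6) follows.

If $\mathcal Z$ has at most $M$ points, let $\nu$ be the counting measure and take $n=1$. The sets $\mathcal L_j$ with $j\in\mathcal J$ are then empty, so $H_{j_0}=0$ by Claim 1. By (8) and symmetry, $|G|\le32M$ almost surely. ∎

We now allow unbounded marks. Marks are *of type $\alpha$* with constant $C_0$ if

- $\alpha=1$ and $|\xi_{n+1}|\le C_0$; or
- $\alpha>1$ and $\Pr\{|\xi_{n+1}|>y\mid Z_n\}\le C_0e^{-y^\beta/C_0}$ for all $y\ge0$, where $\beta\triangleq\alpha/(\alpha-1)$.

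Bounded marks are of type $\alpha$ for every $\alpha$.

**Lemma 5.** *Let $P$ be $M$-dominated, and let the marks be of type $\alpha$. There are $C$ and $T_0$, depending only on $\alpha$ and $C_0$, such that for $T\ge T_0$, $q\in[1/T,1)$ and every measurable $B$,*
$$|E[Y;Z_\kappa\in B]|\le CM\psi(T)\big(\mu_P(B)+T^{-2}\big).$$
*If $\mathcal Z$ has at most $M$ points, $\psi$ can be replaced by $\psi_1$.*

**Proof.** Let $\Lambda\triangleq\log T$ and $n^{(0)}\triangleq\lceil6\Lambda/\log\Lambda\rceil$. Since $n^{(0)}\ge\sqrt\Lambda$, we have $(1/n^{(0)})^{n^{(0)}}\le T^{-3}$. For $\alpha=1$, both assertions follow by applying Lemma 4 to the marks $\xi_n/(8C_0)$ with $n=n^{(0)}$.

Let $\alpha>1$, and put $y_j\triangleq2^j(\log\Lambda)^{1/\beta}$. For large $T$ there is a constant $c_0>0$ such that
$$\Pr\{|\xi_{n+1}|>y_{j-1}\mid Z_n\}\le e^{-c_0y_j^\beta}\quad\text{for all }j\ge1.$$
Let $J$ be the least index with $y_J\ge C_1\Lambda^{1/\beta}$. Here the constant $C_1$ is chosen so that $E[|\xi_{n+1}|\mathbf 1_{\{|\xi_{n+1}|>y_J\}}\mid Z_n]\le T^{-3}$.

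Split each mark $\xi$ into piece $0$, equal to $\xi\mathbf 1_{\{|\xi|\le y_0\}}$, pieces $j=1,\dots,J$, equal to $\xi\mathbf 1_{\{y_{j-1}<|\xi|\le y_j\}}$, and a remainder. From each of them subtract its conditional mean given the preceding state. The results are marks which sum to $\xi$, and $E[Y;Z_\kappa\in B]$ is linear in the marks.

The remainder contributes at most $2T^{-3}E\kappa\le2T^{-2}$. Piece $j$, divided by $16y_j$, is bounded by $1/8$. For $j\ge1$ it satisfies the hypothesis of Lemma 4 with $6\eta\le e^{-c_0y_j^\beta}$. Apply (6) to piece $0$ with $n=n^{(0)}$, and to piece $j\ge1$ with
$$n=n^{(j)}\triangleq2+\big\lfloor3\Lambda/(c_0y_j^\beta)\big\rfloor.$$
In each application the last term of (6) is at most $128MT^{-2}$. So the total is at most a constant times $M(\mu_P(B)+T^{-2})\sum_{j=0}^Jy_jn^{(j)}$. Since $\beta>1$ and $1-1/\beta=1/\alpha$,
$$\sum_{j=0}^Jy_jn^{(j)}=O\Big(\frac{y_0\Lambda}{\log\Lambda}+y_J+\Lambda y_0^{1-\beta}\Big)=O\big(\Lambda(\log\Lambda)^{-1/\alpha}\big)=O(\psi(T)).$$

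In the finite case, use the single piece $\xi\mathbf 1_{\{|\xi|\le y_J\}}$ and the last assertion of Lemma 4. The resulting factor is $O(y_J)=O(\psi_1(T))$. ∎

### 5.5 Proof of Theorem 2

If $r=1$, read $\psi_1$ for $\psi$ throughout this proof. Shift time so that $I=\{0,\dots,T-1\}$, and redefine $K_t\triangleq K_0$ for $t\ge T$. This does not affect (3). The *frozen* algorithm is the one which uses $K_0$ at all times.

Let $Z_n\triangleq z(nr)\in\mathcal Z\triangleq\mathcal X\times(\mathbb R^N)^{r-1}$, and regard the common initial state as a separate point $o$. The $r-1$ vectors stored in $Z_{n+1}$ are all received after $Z_n$ is determined. Given the past, each of them has a density bounded by
$$\bar f(y)\triangleq\sum_{s\in\mathcal S}\prod_{i\in\mathcal V}f(y_i-u_i(s)).$$
So in any game, and for any algorithm, the kernel from $Z_n$ to $Z_{n+1}$ is bounded by the product of the counting measure on $\mathcal X$ with $r-1$ copies of $\bar f(y)\,dy$. It is therefore $M|\mathcal S|^{r-1}$-dominated. If $r=1$, then $\mathcal Z$ has $M$ points.

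Let $q\in[1/T,1)$. Call two laws $\mu,\mu'$ *comparable* if
$$\Big|\log\frac{\mu'(B)+T^{-2}}{\mu(B)+T^{-2}}\Big|\le CM\psi(T)\quad\text{for all measurable }B,$$
with $C$ depending only on $f$, $r$, $\lambda$, the players and their action sets.

**Claim 4. For the frozen algorithm, the laws of $Z_\kappa$ in $\Gamma$ and in $\Gamma'$ are comparable.**

Let $u,u'$ be the utilities of the two games. For $\omega\in[0,1]$, let $P_\omega$ be the kernel of $(Z_n)$ under the utilities $u^\omega\triangleq(1-\omega)u+\omega u'$. The density of a finite path of internal states and received values is $\prod_{t,i}f(\tilde u_i(t)-u_i^\omega(s(t)))$ times a factor independent of $\omega$. It is Lipschitz in $\omega$. Its logarithmic derivative is the sum along the path of
$$\xi_{n+1}\triangleq\sum_{t=nr}^{nr+r-1}\sum_{i\in\mathcal V}\big(u_i'(s(t))-u_i(s(t))\big)\varphi'(w_i(t)).$$
These are marks, because $w_i(t)$ is independent of $s(t)$ and of the past, and $E\varphi'(w)=0$. Since $|u_i'-u_i|\le1$, Assumption 1 and (2) show that they are of type $\alpha$, with a constant depending only on $f$, $r$ and $N$.

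By Fubini's theorem, $\omega\mapsto\mu_{P_\omega}(B)$ is absolutely continuous, and almost everywhere
$$\frac{d}{d\omega}\mu_{P_\omega}(B)=E_\omega[Y;Z_\kappa\in B].\tag{10}$$
By Lemma 5, the derivative of $\log(\mu_{P_\omega}(B)+T^{-2})$ is at most $CM\psi(T)$ in absolute value. Integrating over $\omega$ proves Claim 4.

**Claim 5. In each game, the laws of $Z_\kappa$ under the actual and the frozen algorithm are comparable.**

Let $P$ be the frozen kernel, and let $P^{(n)}$ be the actual kernel from $Z_n$ to $Z_{n+1}$. Steadiness gives $\lambda^{-r}P\le P^{(n)}\le\lambda^rP$. Let $\mu$ be the actual law of $Z_\kappa$. As in the standard treatment of discounted occupation measures (Altman, 1999), define
$$\bar P(z,\cdot)\triangleq\sum_{n\ge0}\Pr\{\kappa=n\mid Z_\kappa=z\}\,P^{(n)}(z,\cdot).$$
Then $\mu\bar P$ is the law of $Z_{\kappa+1}$. Hence $\mu=q\mathbf 1_o+(1-q)\mu\bar P$, where $\mathbf 1_o$ is the unit mass at $o$. Iterating this identity gives $\mu=\mu_{\bar P}$.

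The kernel $\bar P$ also lies between $\lambda^{-r}P$ and $\lambda^rP$, and the kernels $P_\omega\triangleq(1-\omega)P+\omega\bar P$ are $M|\mathcal S|^{r-1}$-dominated. Mark a transition from $z$ to $z'$ by the density of $(\bar P-P)(z,\cdot)$ with respect to $P_\omega(z,\cdot)$ at $z'$. These marks have conditional mean zero and absolute value at most $\lambda^r$. They satisfy (10) by the product rule. Lemma 5 and integration over $\omega$ prove Claim 5.

Let $\mu,\mu'$ be the actual laws of $Z_\kappa$ in $\Gamma,\Gamma'$. Let $B$ be the set of states whose action profile lies in $\mathcal N(\Gamma')$. By Claims 4 and 5,
$$\mu'(B)\le e^A\big(\mu(B)+T^{-2}\big),\tag{11}$$
where $A=C'M\psi(T)$ and $C'$ does not depend on $q$.

Let $\bar D$ be the left side of (3). The first profile is the same in both games, so it is not an equilibrium in one of them. Hence $\bar D\ge1/T$. If $r(A+2)\ge T$, this already gives $\bar D\ge1/(r(A+2))$.

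Otherwise choose $q\triangleq r(A+2)/T$. Each value of $\kappa$ has probability at most $q$, and $\Pr\{r\kappa\ge T\}\le e^{-A-2}$. Since the equilibrium sets are disjoint, both $\mu(B)$ and $1-\mu'(B)$ are at most
$$d\triangleq r(A+2)\bar D+e^{-A-2}.$$
By (11), $1\le d+e^A(d+T^{-2})\le2e^A(d+\bar D)$. As $1/2-e^{-2}>1/3$, in both cases we obtain
$$\bar D\ge\frac{e^{-A}}{3r(A+3)}.$$
Because $M\psi(T)\ge1$, this implies (3) with a larger constant. ∎

### 5.6 Proofs of Corollaries 1 and 2

Give each player utility $1$ for one designated action and $0$ for the others. Two different designations yield two games which satisfy Assumption 2 and have disjoint equilibrium sets. So Theorem 2 applies, with $\lambda=1$, and gives the lower bound on the average error. For the upper bound, use (P1) with $m=1$ and the largest $k$ such that $k^{14k}\le T$. The average error is then at most $k^{-k}+e^{-ck\chi}=\exp(-\Omega(\psi(T)))$.

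To reach accuracy $\delta$, take $m=1$ and the least $k\ge k_0$ with $ck\chi\ge\log(1/\delta)$. Then $\log k\sim\log\log(1/\delta)$, and
$$\log k^{13k}=13k\chi(\log k)^{1/\alpha}=O\big(\log(1/\delta)(\log\log(1/\delta))^{1/\alpha}\big).$$
Conversely, suppose that an algorithm reaches accuracy $\delta$ in an integer time $T\ge1$. Over $T'\triangleq\lceil T/\delta\rceil$ iterations its average error is at most $2\delta$. So Theorem 2 gives
$$\log\frac1{2\delta}\le CM\psi(T')\le\frac{CM\log(2T/\delta)}{(\log\log(1/\delta))^{1/\alpha}}.\tag{12}$$
For fixed $M$ this is the claimed lower bound on $T$, which proves Corollary 1.

If $T=\lceil\delta^{-a}\rceil$, then (12) gives $M=\Omega((\log\log(1/\delta))^{1/\alpha})$. This is the converse in Corollary 2. For the direct part, take $m=\lfloor(\log k)^{1/\alpha}\rfloor$. The bound in (P1) is then at most $k^{-ck/2}$. For small $\delta$, the least $k$ which makes this at most $\delta$ satisfies $k^{13k}\le\delta^{-27/c}$ and $\log m=O(\log\log\log(1/\delta))$. ∎

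## 6 Case studies

Both theorems apply to the two applications considered by Hu et al. (2016).

### 6.1 Case 1: Demand allocation market

Each customer chooses a time slot and pays a delay cost plus the number of customers in that slot. This is a potential game and hence weakly acyclic. After rescaling the utilities to $[0,1]$, Assumption 2 holds for any known lower bound $\Delta$ on their nonzero differences. With Gaussian errors in the observed utilities, (P2) gives the rate $t^{-c'/\sqrt{\log\log t}}$.

The lower bound already applies with two customers and two slots. If the later slot has an extra delay cost of $2$, the only equilibrium is $(1,1)$. If the extra cost is $1/2$, the equilibria are $(1,2)$ and $(2,1)$. These sets are disjoint, so Theorem 2 applies to this pair of markets.

### 6.2 Case 2: Adaptive cyber defense scenario

The defender chooses among five platforms, two of which resist every attack. The game is weakly acyclic with $\Delta=0.1$, and its equilibria are the profiles in which a resistant platform is deployed. Exchanging the resistant platforms with two others gives a game with a disjoint equilibrium set.

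Suppose that the control times are measured with Laplace noise. Time-homogeneous algorithms with recall one and a fixed number of states then have an average error bounded away from zero in one of the two games. With recall two, the optimal error is $T^{-\Theta(1/\log\log T)}$.

## 7 Conclusion

We have determined, up to a constant in the exponent, the optimal convergence rate of time-homogeneous payoff-based learning with bounded recall, finitely many internal states and unbounded measurement noise. Two retained values suffice to learn exact pure equilibria, and longer recall does not improve the order of the rate. A polynomial rate requires an internal memory which grows triply logarithmically. The sharp constants in the exponent, and the optimal rate for discrete noise, remain open.
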